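# Optimal Policies for Log-Concave Tasks with Sparse Rewards using Guidance from a Weak Demonstrator

Claude

*Autonomous unpublished manuscript*

## Abstract

When a task reports only success or failure, a reinforcement learning (RL) algorithm may need exponentially many episodes to see its first reward. A common remedy is to guide it with demonstrations from a sub-optimal policy, in the hope that it will go on to reach optimality. Existing guarantees for large problems assume that the demonstrations cover the policy to be learned. We show that no coverage is needed for log-concave tasks, which include unknown linear systems with log-concave noise and an unknown convex set of successful trajectories. A randomized demonstrator that succeeds with probability $p$ can be turned into a near-optimal feedback policy using a number of episodes that is nearly linear in $1/p$ and polynomial in the dimension, the horizon, the inverse accuracy and the description length of the task. The demonstrations carry no rewards, and the demonstrator may see only a censored state. It follows that, in these tasks, learning an optimal policy costs only a polynomial factor more than finding one reward by randomized exploration. Lower bounds show that the dependence on $p$ is optimal up to logarithms and that the structural assumptions cannot be dropped.

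## 1 Introduction

In many control problems the only natural reward says whether the job was done: the robot met its waypoints, stayed in its corridor and kept to its energy budget. With high-dimensional actions, the successful trajectories are an exponentially small part of all trajectories. A learner that starts from scratch then receives no feedback.

Often a behavior policy that succeeds now and then is already available. Rengarajan et al. (2022) proposed to use its demonstrations as early guidance and then let the guidance fade. Their LOGO algorithm reaches near-optimal returns in experiments, even when the data contain no rewards and only part of the state. Its analysis, however, bounds only the change in return over one iteration. Other theory competes with policies that the data cover, but a poor demonstrator need not go where the optimal policy goes. Can occasional success, without coverage, be enough to learn an optimal policy? Is it still enough when the demonstrator lacks some of the learner's sensors?

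In general the answer is no, because a better strategy can be hidden far from the demonstrations. We show that both answers are yes when the density of successful trajectories is log-concave. The main idea is that a convex model of the task can be checked globally by one local experiment. If the true task admits a noticeably better policy anywhere, then it already differs from the model near the model's own good trajectories. We also show that a whole committee of hypotheses can be represented by one convex model. Hence either the committee disagrees somewhere that the learner can reach, or one policy is near-optimal for half of it. We call the resulting algorithm Screen Offline, Learn Online (SOLO).

We prove four things. (i) SOLO competes with the best history-dependent policy after polynomially many episodes, without resets or coverage (Theorem 1). (ii) The bounds are unchanged when the demonstrator sees and records only a censored state (Theorem 2). (iii) Any randomized heuristic that finds a single reward can be converted into a learner of near-optimal policies (Corollary 1). (iv) The factor $1/p$ is necessary, and removing any of three structural assumptions makes the problem exponentially hard (Proposition 3).

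These results concern sample complexity. The exponents are large, and we make no claim about running time or about LOGO itself.

### 1.1 Related Work

**Guidance and coverage:** Guarantees based on restart distributions (Kakade & Langford, 2002), guide policies (Uchendu et al., 2023) and offline data (Song et al., 2023; 2024) scale with a coefficient that measures how well the guidance covers the comparator. Tiapkin et al. (2024) instead assume a near-optimal expert in a tabular or linear MDP. For sequence models, Mousavi-Hosseini & Erdogdu (2026) show that improving beyond a base policy can take exponentially many outcome rewards. Our guarantee applies even when every policy with a finite density ratio to the demonstrator is poor.

**Convex optimization and control:** Membership queries and a known interior ball suffice to optimize over a convex body (Grötschel et al., 1988), and similar results hold for log-concave functions (Lovász & Vempala, 2006). Those algorithms choose every coordinate of a query. In our problem nature draws the states, they do not repeat, and the object to be learned is a feedback law. For known linear systems with convex target tubes, Vinod & Oishi (2021) prove that the optimal value function is log-concave and compute open-loop controllers. Our local test is similar in spirit to the exploratory distributions that Bubeck & Eldan (2016) construct for convex bandits without states.

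**Exploration by disagreement:** The explore-or-exploit template is due to Kearns & Singh (2002). Henaff (2019) combines it with model disagreement under a rank assumption, and Foster et al. (2021) give a general theory of such trade-offs. Our square-root likelihood weights are standard (Zhang, 2006), and Helly-type arguments about supermajority votes appear in Bousquet et al. (2020). What is new here is the geometric inequality that makes the template work after a weak start. To our knowledge it yields the first polynomial guarantee for these tasks without coverage.

## 2 Preliminaries and Problem Setting

### 2.1 Preliminaries

An episode has $H$ steps. At step $h$ the learner observes a vector $s_h$ and picks an action $a_h$ in a convex body $\mathcal A_h$, scaled to have volume one. The trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H)\in\mathbb R^d$, so $d$ accounts for both dimension and horizon. At the end the learner receives a reward $r\in\{0,1\}$.

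A *task* $M$ specifies a conditional density for each $s_h$ given the past, and a success probability $R_M(\tau)$, all Borel. Let $P_M(\tau)$ be the product of the conditional densities, set to zero if some $a_h\notin\mathcal A_h$. The *success density* is
$$F_M(\tau)=P_M(\tau)R_M(\tau).$$
Policies may be randomized and history-dependent. We write $J_M(\pi)$ for the success probability of $\pi$, and $J_M^\star=\sup_\pi J_M(\pi)$. If $\pi$ has action densities, we call their product $\pi(\tau)$ the *density* of $\pi$. In that case $J_M(\pi)=\int\pi F_M$.

The task is **log-concave** if $F_M$ is a log-concave function. The main example is a system
$$x_{h+1}=\Theta_h(x_h,a_h)+w_h$$
with linear maps $\Theta_h$, where $x_1,w_1,\dots,w_H$ are independent with log-concave densities. Success means that $(x_1,a_1,\dots,x_{H+1})$ lies in a convex set. The learner may observe $s_h=x_h$, or a linear measurement of $x_h$ with independent log-concave noise. In both cases $F_M$ is a marginal of a log-concave function and is therefore log-concave (Prékopa, 1973). No stability is required. Coordinates that are determined by the past can be omitted from $s_h$, so deterministic dynamics with a random initial state are included.

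**Definitions and Notations:** Fix an exponent $q\ge2$. For $\psi\ge0$ on $\mathbb R^d$, define
$$Q_H=\psi,\qquad V_h=\Big(\int Q_h^q\,da_h\Big)^{1/q},\qquad Q_{h-1}=\int V_h\,ds_h,\qquad \|\psi\|=Q_0. \tag{1}$$
This is dynamic programming with the maximum replaced by an $L^q$ norm. We call $\|\psi\|$ the *soft value*. Backward induction gives $\|F_M\|\le\|P_M\|\le1$. The *soft-greedy policy* $\pi[\psi]$ draws $a_h\in\mathcal A_h$ with density proportional to $Q_h^{q-1}$, or uniformly if $V_h\in\{0,\infty\}$.

We represent functions by sets in $\mathbb R^m$, where $m=d+1$. Let $[F]=\{(\tau,y):e^{-y}\le F(\tau)\}$, which is convex when $F$ is log-concave. For $\Psi\ge0$ on $\mathbb R^m$ put
$$\|\Psi\|=\Big\|\int\Psi(\cdot,y)e^{-y}dy\Big\|,$$
and identify sets with their indicators. Integrating out $y$ in this way turns $[F]$ into $F$ and the symmetric difference $[F]\triangle[F']$ into $|F-F'|$.

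The squared Hellinger distance is $\mathrm{hel}^2(f,f')=\frac12\int(\sqrt f-\sqrt{f'})^2$.

### 2.2 Problem Setting

The learner receives $n$ independent trajectories $\tau^1,\dots,\tau^n$ of an unknown behavior policy $\pi_{\rm b}$ in the true task $M^\star$, without rewards. It then runs $K$ episodes of its own.

**Assumption 1.** $M^\star$ belongs to a known finite class $\mathcal M$ of log-concave tasks.

**Assumption 2.** For known $p>0$ and $B\ge1$, we have $J_{M^\star}(\pi_{\rm b})\ge p$, and $\pi_{\rm b}$ has density at most $B$.

Only $\log|\mathcal M|$ and $\log B$ enter the bounds. If the system matrices, noise covariances and facets of a polyhedral success set are specified by $b$ bits, then $\log|\mathcal M|\le b$. The density bound asks for very little randomness. For example, a Gaussian policy with standard deviation $\sigma_0\le1/2$, centered in and truncated to a unit cube, has $\log B=O(d\log(1/\sigma_0))$. We assume no relation between $\pi_{\rm b}$ and an optimal policy.

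## 3 Algorithm and Performance Guarantee

### 3.1 Algorithm

Given $\varepsilon,\delta\in(0,1)$, let $q\ge2$ be the smallest integer with
$$d\ln q+\ln(16B/p)+2\le\varepsilon q/2. \tag{2}$$
Then $q=O(\varepsilon^{-1}(d\log(2d/\varepsilon)+\log(B/p)))$. Set
$$L=\ln\frac{9|\mathcal M|}{\delta},\quad \Lambda=100(m+\ln q),\quad \eta=\frac{1}{2^{12}(40q)^5\Lambda^6},\quad \alpha=\frac{\eta}{16(m+1)},\quad \kappa=\frac{\alpha^2p}{512}.$$

**Step 1: Offline Screening.** Keep the tasks that explain the demonstrations and predict that some of them succeeded. That is, let $\mathcal M_0$ consist of the $M\in\mathcal M$ with
$$\sum_i\ln P_M(\tau^i)\ge\max_{M'\in\mathcal M}\sum_i\ln P_{M'}(\tau^i)-2L,\qquad \frac1n\sum_iR_M(\tau^i)\ge\frac p2. \tag{3}$$
The demonstrations are not used again.

**Step 2: Online Learning.** Give each $M\in\mathcal M_0$ weight $W(M)=1$, and start a counter at $c=0$. Repeat the following while $c<L$ and some weight is positive. Let $\lambda$ be the normalized weights. With $M,M'$ drawn independently from $\lambda$, put
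$$\bar F=\mathbb E\,F_M,\qquad \Delta=\mathbb E\,|F_M-F_{M'}|.$$

- *Explore* if $\|\Delta\|>\alpha\|\bar F\|$. Run $\pi[\Delta]$ once and observe $(\tau,r)$. Multiply each $W(M)$ by the square root of its likelihood, which is $F_M(\tau)$ if $r=1$ and $P_M(\tau)-F_M(\tau)$ if $r=0$. Add $\kappa$ to $c$.
- *Retire* otherwise. Add $\pi[\bar F]$ to a list of candidates. Set $W(M)=0$ for every $M$ with $J_M(\pi[\bar F])\ge(1-\varepsilon/2)J_M^\star$. Add $\ln2$ to $c$.

Finally, run each candidate $\lceil48\ln(12L/\delta)/(p\varepsilon^2)\rceil$ times and return the candidate $\hat\pi$ with the most successes. If the list is empty, return any policy.

### 3.2 Performance Guarantee

We treat the two steps separately, with proofs in Appendix B. Screening ensures that one common policy earns some reward in every remaining task.

**Lemma 1.** If $n\ge64L/p$, then with probability at least $1-\delta/3$ we have $M^\star\in\mathcal M_0$ and $J_M(\pi_{\rm b})\ge p/16$ for all $M\in\mathcal M_0$.

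Next, the soft value is almost as large as the optimal value. Here $\int F_M$ is the success probability of uniformly random actions, which may be exponentially small.

**Lemma 2.** Every log-concave task satisfies $\|F_M\|\ge\big(q^{-d}\int F_M\big)^{1/q}J_M^\star$.

The central result is the following local test.

**Proposition 1.** For every convex $G\subset\mathbb R^m$ with $0<\|G\|<\infty$, there is a measure $\ell$ on $\mathbb R^m$ such that:

(i) $\int\Psi\,d\ell\le2\|\Psi\|$ for all $\Psi\ge0$;

(ii) every convex $F\subset\mathbb R^m$ with $\|F\|<\infty$ and $\ell(F\triangle G)\le\eta\|G\|$ has $\|F\|\le(1+1/q)\|G\|$.

*Remark 1.* Part (i) says that $\ell$ charges only regions that a policy can reach. Part (ii) says that agreement under this single measure rules out a noticeably better policy anywhere in $F$. The tolerance $\eta$ does not depend on the size or shape of either set.

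Applying the test to a convex summary of the committee shows that both branches of Step 2 make progress.

**Proposition 2.** Let $\lambda$ be a distribution on $\mathcal M$ with $\|\bar F\|>0$.

(i) If $\|\Delta\|\le\alpha\|\bar F\|$, then $J_M(\pi[\bar F])\ge(1-2/q)\|F_M\|$ with probability at least $1/2$ over $M\sim\lambda$.

(ii) Otherwise, the squared Hellinger distance between the laws of $(\tau,r)$ under $\pi[\Delta]$ in $M$ and in $M^\star$ has mean at least $\alpha^2\|\bar F\|/16$ over $M\sim\lambda$.

Together these give the main guarantee.

**Theorem 1.** Under Assumptions 1 and 2, SOLO uses $n=\lceil64L/p\rceil$ demonstrations and
$$K=O\Big(\frac Lp\Big(q^{10}\Lambda^{14}+\frac{\log(L/\delta)}{\varepsilon^2}\Big)\Big)$$
episodes. With probability at least $1-\delta$, it returns a policy with
$$J_{M^\star}(\hat\pi)\ge(1-\varepsilon)J^\star_{M^\star}.$$

*Remark 2.* Up to logarithms, $K$ is $p^{-1}\log|\mathcal M|$ times a polynomial in $d$, $1/\varepsilon$ and $\log(B/p)$. The number of demonstrations does not depend on $\varepsilon$. Thus the demonstrator's quality affects the cost of learning but does not limit the final policy.

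## 4 Extensions

### 4.1 Incomplete Observation Setting

Suppose that the data contain only $\tilde\tau=(o(s_1),a_1,\dots,o(s_H),a_H)$, where $o$ deletes a known set of coordinates. As in Rengarajan et al. (2022), the behavior policy acts on the censored observations, like a controller built without a Lidar.

Let $\tilde P_M$ and $\tilde F_M$ be $P_M$ and $F_M$ with the deleted coordinates integrated out. Put $\tilde R_M=\tilde F_M/\tilde P_M$, with $0/0=0$. We use $\tilde P_M$ and $\tilde R_M$ in (3) and leave Step 2 unchanged.

**Theorem 2.** If $\pi_{\rm b}$ depends only on the censored history, then Theorem 1 holds for censored data with the same $n$ and $K$. The benchmark $J^\star_{M^\star}$ remains the optimum over policies that see every coordinate.

### 4.2 Guidance from Any Source

Demonstrations matter only because they lead to a first reward. Any other way of finding one works as well.

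**Corollary 1.** Under Assumption 1, suppose that some adaptive procedure plays policies of density at most $B$. Suppose also that, in $M^\star$, it receives a reward within $K_0$ episodes with probability at least $1/2$. Then a policy with return at least $(1-\varepsilon)J^\star_{M^\star}$ can be learned with probability $1-2\delta$ in
$$K_0\cdot\mathrm{poly}\big(d,L,1/\varepsilon,\log(BK_0)\big)$$
episodes.

The procedure may use any fixed side information, such as a low-fidelity simulator or a shaped reward.

## 5 Examples and Lower Bounds

The following families have $H=1$ and actions in $[-\frac12,\frac12]^k$. Each is indexed by an unknown $u\in\{\pm1\}^k$, and every task has optimal return one.

**Setting 1: No coverage.** Let $2^{-k}\le p\le1/4$, and let $s$ be uniform on $[0,1]$. Success means $|a_i-su_i/4|\le p/2$ for all $i$. The demonstrator draws $a$ uniformly from $[-p/4,p/4]^k$. Every such action succeeds when $s\le p$ and fails when $s>3p$. Hence every policy with a finite density ratio to the demonstrator has return at most $3p$. For fixed $p$, Theorem 1 reaches return $1-\varepsilon$ in $\mathrm{poly}(k,1/\varepsilon)$ episodes.

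**Setting 2: A demonstrator that uses censored coordinates.** Let $s$ be uniform on $[-\frac14,\frac14]^k$. Success means $|a_i-u_is_i|\le1/16$ for all $i$. The demonstrator draws a uniform successful action, so $p=1$ and $B=8^k$. Only $a$ is recorded.

**Setting 3: Two convex pieces.** Let $s$ be uniform on $[-\frac12,\frac12]$. Success means that $s\le0$ or that $u_ia_i>0$ for all $i$. The demonstrator is uniform, so Assumption 2 holds with $p=1/2$ and $B=1$.

**Setting 4: A deterministic demonstrator.** Let $s$ be uniform on $[-\frac12,\frac12]$. Success means $u_ia_i\ge\max(s,\frac12\max_j|a_j|)$ for all $i$, which is a convex condition. The demonstrator plays $a=0$ and succeeds with probability $1/2$.

**Proposition 3.** Suppose that a learner with $K$ episodes and unlimited demonstrations has expected return at least $3/4$ for every $u$. Then $K+1\ge1/(4p)$ in Setting 1, and $K+1\ge\frac14(8/5)^k$ in Settings 2, 3 and 4.

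Taking $k=\lceil\log_2(1/p)\rceil$ in Setting 1 shows that the dependence of $K$ on $p$ in Theorem 1 is optimal up to logarithmic factors. Setting 2 also shows that log-concave tasks can be exponentially hard without guidance.

## 6 Conclusion

For log-concave tasks, finding the first reward is the only exponential obstacle to sample-efficient learning. A demonstrator that succeeds occasionally, even with fewer sensors than the learner, removes it. The proof combines a local test for convex models with a convex summary of a committee. The best exponents in $d$ and $1/\varepsilon$ remain open, as does the question of which subclasses admit a computationally efficient algorithm.

## A Useful Technical Results

We use three classical facts.

- **Prékopa–Leindler inequality** (Prékopa, 1973). Let $0<t<1$, and let $f,f_0,f_1\ge0$ be measurable with
$$f((1-t)x+tx')\ge f_0(x)^{1-t}f_1(x')^t\quad\text{for all }x,x'. \tag{4}$$
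Then $\int f\ge(\int f_0)^{1-t}(\int f_1)^t$. Applied to sections, this shows that (4) survives integrating out any block of coordinates.
- **Centroids** (Bonnesen & Fenchel, 1934). A convex body $A\subset\mathbb R^m$ with centroid $c$ satisfies $c-A\subset m(A-c)$. Hence $A-A\subset(m+1)(A-c)$.
- **Decay** (Brazitikos et al., 2014). A log-concave function with finite positive integral is bounded and decays exponentially.

The soft value is a mixed Lebesgue norm (Benedek & Panzone, 1961). It is monotone, ignores null sets, and satisfies monotone convergence and Minkowski's integral inequality.

**Lemma 3.** Let $\psi\ge0$ vanish outside the action sets, with $0<\|\psi\|<\infty$.

(i) There is a function $0\le\omega\le\pi[\psi]$ with $\int\omega\psi=\|\psi\|$ and $\int\omega\psi'\le\|\psi'\|$ for all $\psi'\ge0$.

(ii) If $\pi$ has density at most $B$, then $\int\pi\psi'\le B^{1/q}\|\psi'\|$ for all $\psi'\ge0$.

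*Proof.* For any policy density $\nu=\prod_h\nu_h$, Hölder's inequality at steps $H,\dots,1$ gives $\int\nu^{1-1/q}\psi'\le\|\psi'\|$. Taking $\nu=\pi$ proves (ii).

For (i), take $\nu_h=(Q_h/V_h)^q$, or the uniform density if $V_h\in\{0,\infty\}$. Let $\omega=\nu^{1-1/q}$. Each use of Hölder's inequality is an equality almost everywhere when $\psi'=\psi$. Since $\mathcal A_h$ has volume one, $\int\nu_h^{1-1/q}da_h\le1$. Normalizing these factors therefore only increases them, and it gives $\pi[\psi]$. ∎

Write $z_y$ for the last coordinate of $z\in\mathbb R^m$.

**Lemma 4.** The following hold on $\mathbb R^m$.

(i) If $0<\|\Phi\|<\infty$, there is a probability measure $\mu$ such that, for all $\varphi\ge0$,
$$\mathbb E_\mu\varphi\le\|\varphi\Phi\|/\|\Phi\|\le(\mathbb E_\mu\varphi^q)^{1/q}.$$

(ii) Disjoint sets satisfy $\|A\cup A'\|^q\ge\|A\|^q+\|A'\|^q$.

(iii) Under (4), $\|f\|\ge\|f_0\|^{1-t}\|f_1\|^t$.

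(iv) $\|\Psi(\cdot+z)\|=e^{z_y}\|\Psi\|$. For $0<r<1$,
$$\|(1-r)A+rz\|\ge(1-r)^m\|e^{r(y-z_y)}1_A\|.$$

*Proof.* (i) Let $Q_h,V_h$ be the functions in (1) for $\Phi$, and use primes for $\varphi\Phi$. Under $\mu$, successively draw $s_h$ with density $V_h/Q_{h-1}$ and $a_h$ with density $(Q_h/V_h)^q$. Last, draw $y$ with density $\Phi e^{-y}/Q_H$. Then:

- $Q_H'/Q_H$ is the conditional mean of $\varphi$;
- $V_h'/V_h$ is the conditional $L^q$ norm of $Q_h'/Q_h$;
- $Q'_{h-1}/Q_{h-1}$ is the conditional mean of $V_h'/V_h$.

By Jensen's inequality and backward induction, each ratio lies between the conditional mean and the conditional $L^q$ norm of $\varphi$.

(ii) Apply the upper bound in (i) with $\Phi=1_{A\cup A'}$ to $\varphi=1_A$ and $\varphi=1_{A'}$, and add the $q$th powers. The cases $\|\Phi\|\in\{0,\infty\}$ are trivial.

(iii) Relation (4) survives multiplication by $e^{-y}$, positive powers and partial integration.

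(iv) Change variables. The homothety multiplies the weight $e^{-y}$ by $e^{r(y-z_y)}$. Each coordinate contributes a factor $1-r$ or $(1-r)^{1/q}$. ∎

## B Proof of the Results in Section 3

### B.1 Proof of Lemma 1

The demonstrations have density $\pi_{\rm b}P_{M^\star}$, and $\pi_{\rm b}$ cancels from likelihood ratios. By Markov's inequality and a union bound, $M^\star$ fails the first test in (3) with probability at most $|\mathcal M|e^{-2L}$. By a Chernoff bound, it fails the second with probability at most $e^{-np/8}\le e^{-L}$.

Now fix $M$, and let $\zeta=\mathrm{hel}^2(\pi_{\rm b}P_M,\pi_{\rm b}P_{M^\star})$. There are three cases.

- If $\zeta>p/32$, apply Markov's inequality to the square root of the likelihood ratio. Then $M$ passes the first test with probability at most $e^L(1-\zeta)^n\le e^{-L}$.
- If $\mathbb E R_M(\tau^1)<p/4$, then $M$ passes the second test with probability at most $e^{-np/12}\le e^{-L}$.
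- Otherwise, the triangle inequality in $L^2$ and $R_M\le1$ give
$$\sqrt{J_M(\pi_{\rm b})}\ge\sqrt{\mathbb E R_M(\tau^1)}-\sqrt{2\zeta}\ge\sqrt p/4.$$

The total failure probability is at most $3|\mathcal M|e^{-L}=\delta/3$. ∎

### B.2 Proof of Lemma 2

We may assume $\int F_M>0$. Since also $\int F_M\le1$, exponential decay makes all functions below finite. Starting from $F_M$, remove the blocks $a_H,s_H,\dots,a_1,s_1$ in three ways:

- $I$ integrates every block;
- $S$ integrates states and takes suprema over actions;
- $U$ follows (1).

All three remain log-concave. We claim that, after $k$ action coordinates have been removed,
$$U\big(x/q+(1-1/q)x'\big)\ge q^{-k/q}I(x)^{1/q}S(x')^{1-1/q}\quad\text{for all }x,x'.$$
Initially this is log-concavity. A state step preserves it by the Prékopa–Leindler inequality.

For an action step, fix $a'$ and substitute $a_h=a/q+(1-1/q)a'$ in $\int U^q\,da_h$. The claim before this step bounds the integral below by
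$$q^{-k-\dim a_h}\,S(x',a')^{q-1}\int I(x,a)\,da.$$
Take the supremum over $a'$ and then the $q$th root.

At the end, $U=\|F_M\|$, $I=\int F_M$ and $S\ge J_M^\star$. Since $J_M^\star\le1$, we have $S^{1-1/q}\ge J_M^\star$. ∎

### B.3 Proof of Proposition 1

Set
$$\gamma=\frac1{40q},\qquad g=\frac1{1-\gamma},\qquad \theta=\frac\gamma{4\Lambda},\qquad \sigma=\frac{\theta^2}{\Lambda^2},\qquad t=\sigma\theta^2.$$
Then $\eta=t\gamma/16$ and $g^5\le1+20\gamma$. Also $2^me^{-\Lambda/2}\le\eta$, because $\ln(1/\eta)\le27+5\ln q+6\ln\Lambda$ and $6\ln\Lambda\le\Lambda/4$.

**Step 1: Truncation.** If $A$ is convex and $z\in A$, apply Lemma 4(iv) with $r=1/2$ to $A\cap\{y\ge z_y+\Lambda\}$. The image lies in $A$, so
$$\|A\cap\{y\ge z_y+\Lambda\}\|\le2^me^{-\Lambda/2}\|A\|\le\eta\|A\|. \tag{5}$$
Let $y_0=\inf_{z\in G}z_y$. By (5) and monotone convergence, $y_0$ is finite, and $G_0=G\cap\{y\le y_0+\Lambda\}$ satisfies $\|G\setminus G_0\|\le\eta\|G\|$.

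Thus $G_0$ has nonempty interior. It is also bounded. Otherwise it would contain infinitely many disjoint translates of a ball at bounded heights, and Lemma 4(ii) would give $\|G_0\|=\infty$.

Let $|\cdot|$ be the norm whose unit ball $D$ is the closure of $G_0-G_0$. Define the slab
$$\Sigma=\{y_0-\Lambda\le y\le y_0+2\Lambda\}.$$

**Step 2: Similar values force similar widths.** For $A\subset\Sigma$ and $z\in\Sigma$, Lemma 4(iv) gives
$$\|(1-\theta)A+\theta z\|\ge(1-\theta)^me^{-3\theta\Lambda}\|A\|\ge\|A\|/g. \tag{6}$$
We claim that for convex sets $A\subset A'\subset\Sigma$ with $0<\|A\|<\infty$,
$$\|A'\|\le g^5\|A\|\quad\Longrightarrow\quad\theta(A'-A')\subset A-A. \tag{7}$$
Take $z,z'\in A'$. Both $(1-\theta)A+\theta z$ and $(1-\theta)A+\theta z'$ lie in $A'$. If they were disjoint, Lemma 4(ii) and (6) would give
$$\|A'\|/\|A\|\ge2^{1/q}(1-\gamma)\ge(1+27\gamma)(1-\gamma)>g^5.$$
So they meet, and $\theta(z-z')\in(1-\theta)(A-A)\subset A-A$.

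**Step 3: Smoothing.** Let $\xi\in\mathbb R^m$ have density $\chi$ proportional to $e^{-|\xi|/\sigma}$, and put $T\Psi(z)=\mathbb E\Psi(z+\xi)$. The variable $|\xi|/\sigma$ has a Gamma law with shape $m$, so $\mathbb Ee^{r|\xi|/\sigma}=(1-r)^{-m}$ for $r<1$. Using also $\xi_y\le\Lambda|\xi|$, we get
$$\Pr(|\xi|>\sigma\Lambda)\le2^me^{-\Lambda/2}\le\gamma,\qquad \mathbb Ee^{\xi_y}\le(1-\sigma\Lambda)^{-m}\le g.$$
Minkowski's inequality and Lemma 4(iv) now yield
$$\|T\Psi\|\le g\|\Psi\|. \tag{8}$$

Conversely, for bounded convex $A\subset\Sigma$,
$$\theta(G_0-G_0)\subset A-A\quad\Longrightarrow\quad\|A\|\le g^2\|TA\|. \tag{9}$$
Indeed, since $\Lambda>m+1$, the centroid $c$ of $A$ satisfies $c+(\theta/\Lambda)D\subset A$. If $z\in(1-\theta)A+\theta c$ and $|\xi|\le\sigma\Lambda=\theta^2/\Lambda$, then $z+\xi\in A$. So $TA\ge1/g$ on $(1-\theta)A+\theta c$, and (6) gives (9).

**Step 4: The test measure.** Let $\Phi=TG_0$, which is positive everywhere, and let $v=\|\Phi\|$. By (8) and (9),
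$$g^{-3}\|G\|\le g^{-2}\|G_0\|\le v\le g\|G\|. \tag{10}$$
Take $\mu$ from Lemma 4(i), and define $\ell$ by
$$\int\Psi\,d\ell=v\,\mathbb E_\mu[T\Psi/\Phi].$$
Then $\ell(G_0)=v$ and $\int\Psi\,d\ell\le\|T\Psi\|\le g\|\Psi\|$. This proves (i).

Now let $F$ be as in (ii), and put $E=F\cap G_0$. We have
$$\ell(F\triangle G_0)\le(1+g)\eta\|G\|\le3\eta v,\qquad \|TE\|\ge\ell(E)\ge(1-3\eta)v\ge e^{-4\eta}v. \tag{11}$$
By (8), $\|E\|\ge v/g^2$. So (10) gives $\|G_0\|\le g^4\|E\|$, and (7) gives
$$\theta(G_0-G_0)\subset E-E. \tag{12}$$

**Step 5: Moving slightly towards $F$.** Fix $z_0\in E$ and define
$$F_0=\{z\in F\cap\Sigma:|z-z_0|\le2/\theta\},\qquad A=(1-t)E+tF_0.$$
Then $E\subset F_0$ and $A\subset F$. Every point of $A$ is within distance $3t/\theta$ of $G_0$. The centroid $c$ of $G_0$ satisfies $c+D/\Lambda\subset G_0$. Therefore
$$A\subset c+(1+r)(G_0-c),\qquad\text{where } r=3t\Lambda/\theta=3\sigma\gamma/4.$$
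The function $\ln\chi$ is $1/\sigma$-Lipschitz and $|x-c|\le1$ on $G_0$, so
$$TA(z)\le(1+r)^m\int_{G_0}\chi\big(x+r(x-c)-z\big)\,dx\le e^{rm+r/\sigma}\Phi(z)\le e^{1/q}\Phi(z).$$
Put $\varphi=TA/\Phi$. Since $\varphi\le e^{1/q}$,
$$\varphi^q\le1+eq(\varphi-1)_+\le1+eq\,T(F\setminus G_0)/\Phi.$$
Lemma 4(i) and (11) give
$$\|TA\|\le v(1+3eq\eta)^{1/q}\le e^{9\eta}v.$$

On the other hand, $\chi$ is log-concave. The Prékopa–Leindler inequality in the variable $\xi$ shows that $(TA,TE,TF_0)$ satisfies (4). By Lemma 4(iii),
$$\|TE\|^{1-t}\|TF_0\|^t\le\|TA\|.$$
With (11), this yields $\|TF_0\|\le e^{13\eta/t}v\le gv$. By (12) we may apply (9) to $F_0$, so
$$\|F_0\|\le g^3v\le g^5\|E\|. \tag{13}$$

**Step 6: Removing the cutoffs.** By (7) and (13), $\theta(F_0-F_0)\subset E-E\subset D$. So $F_0$ has diameter at most $1/\theta$. If $F\cap\Sigma$ had a point outside $F_0$, convexity would give a point of $F_0$ at distance $2/\theta$ from $z_0$. Hence $F_0=F\cap\Sigma$.

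If $F$ had a point below $\Sigma$, then $F_0$ would contain a point at height $y_0-\Lambda$. Inequality (5) would then give $\|E\|\le\eta\|F_0\|$, contradicting (13).

Thus $F\setminus F_0$ lies above $\Sigma$, and so at least $\Lambda$ above $z_0$. By (5), $\|F\|\le\|F_0\|+\eta\|F\|$. Therefore
$$\|F\|\le g\|F_0\|\le g^4v\le g^5\|G\|\le(1+1/q)\|G\|.\qquad∎$$

### B.4 Proof of Proposition 2

Write $w=\|\bar F\|$.

(i) Let $f(z)=\lambda\{M:z\in[F_M]\}$. Then $\|f\|=w$ and $\|2f(1-f)\|=\|\Delta\|$. Define
$$G=\operatorname{conv}\Big\{z:f(z)\ge1-\frac1{2(m+1)}\Big\}.$$
By Carathéodory's theorem, each point of $G$ is a convex combination of $m+1$ points of the displayed set. Each $[F_M]$ is convex, so a union bound gives $f\ge1/2$ on $G$. Outside $G$ we have $1-f>1/(2(m+1))$. In both cases,
$$\mathbb E_\lambda1_{[F_M]\triangle G}=|f-1_G|\le(m+1)\cdot2f(1-f).$$
The left side therefore has norm at most $(m+1)\alpha w=\eta w/16$. In particular, $\|G\|$ is within $\eta w/16$ of $w$.

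Apply Proposition 1 to $G$. Its first part gives
$$\mathbb E_\lambda\,\ell([F_M]\triangle G)\le\eta w/8\le\eta\|G\|/4.$$
By Markov's inequality and the second part, with $\lambda$-probability at least $3/4$,
$$\|F_M\|\le(1+1/q)(1+\eta/16)w.$$

Next take $\omega$ from Lemma 3 for $\psi=\bar F$. Since $\mathbb E_\lambda|F_M-\bar F|\le\Delta$, we have $\mathbb E_\lambda\int\omega|F_M-\bar F|\le\alpha w$. So, with $\lambda$-probability at least $3/4$,
$$J_M(\pi[\bar F])\ge\int\omega F_M\ge(1-4\alpha)w.$$
Both events hold with probability at least $1/2$. The claim follows because $4\alpha+\eta/16\le1/q$.

(ii) Take $\omega$ from Lemma 3 for $\psi=\Delta$. By Cauchy–Schwarz and $\mathbb E(\sqrt{F_M}+\sqrt{F_{M'}})^2\le4\bar F$,
$$\alpha^2w^2\le\Big(\int\omega\Delta\Big)^2\le4w\int\omega\,\mathbb E\big(\sqrt{F_M}-\sqrt{F_{M'}}\big)^2.$$
The last expectation is twice the variance of $\sqrt{F_M}$, so it is at most $2\mathbb E(\sqrt{F_M}-\sqrt{F_{M^\star}})^2$. Since $\omega\le\pi[\Delta]$,
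$$\mathbb E_\lambda\,\frac12\int\pi[\Delta]\big(\sqrt{F_M}-\sqrt{F_{M^\star}}\big)^2\ge\frac{\alpha^2w}{16}.$$
The left side is the contribution of the outcomes with $r=1$ to the mean squared Hellinger distance. ∎

### B.5 Proof of Theorem 1

Condition on demonstrations for which the conclusion of Lemma 1 holds. Every $M\in\mathcal M_0$ has $\int F_M\ge p/(16B)$. By Lemma 2 and (2),
$$(1-2/q)\|F_M\|\ge(1-\varepsilon/2)J_M^\star.$$
By Lemma 3(ii) and (2), every round has $\|\bar F\|\ge B^{-1/q}p/16\ge p/32$.

Let $W^\circ$ be the product of the square-root likelihoods of $M^\star$ so far. It is almost surely positive. Put $Z=\sum_MW(M)/W^\circ$.

- A retirement at least halves $Z$, by Proposition 2(i).
- An exploration multiplies each $W(M)/W^\circ$ by a factor with conditional mean $1-\mathrm{hel}^2$. By Proposition 2(ii), the conditional mean of the new $Z$ is at most $(1-\kappa)Z$.

Hence $e^cZ$ is a nonnegative supermartingale that starts at no more than $|\mathcal M|$. By Ville's maximal inequality, it stays below $e^L$ with probability at least $1-\delta/9$. On that event, $Z<1$ when the loop ends. But $Z\ge1$ until $M^\star$ is retired. So some candidate has return at least $(1-\varepsilon/2)J^\star_{M^\star}$.

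There are at most $L/\ln2+1\le2L$ candidates. Each has return at most $J^\star_{M^\star}$, and $J^\star_{M^\star}\ge p$. By Bernstein's inequality and a union bound, all empirical returns are accurate to within $\varepsilon J^\star_{M^\star}/4$ with probability at least $1-\delta/3$. The selected policy then has the required return.

The three failure probabilities sum to less than $\delta$. The loop uses at most $L/\kappa+1=O(Lq^{10}\Lambda^{14}/p)$ episodes, and the selection uses $O(L\log(L/\delta)/(p\varepsilon^2))$. ∎

## C Proof of the Results in Sections 4 and 5

### C.1 Proof of Theorem 2

The density of $\pi_{\rm b}$ does not depend on the deleted coordinates. So in every task $M$, the record $\tilde\tau$ has density $\pi_{\rm b}\tilde P_M$, and
$$J_M(\pi_{\rm b})=\int\pi_{\rm b}\tilde P_M\tilde R_M,\qquad0\le\tilde R_M\le1.$$
These are the only properties used in Section B.1. Lemma 1 therefore holds for the censored test, and Section B.5 applies unchanged. ∎

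### C.2 Proof of Corollary 1

Let $\pi_i$ and $r_i$ be the policy and reward in episode $i$ of the procedure. Put $S_i=\sum_{j\le i}J_{M^\star}(\pi_j)$, which is determined before episode $i$ is run. Then
$$\Pr\big(\text{some reward and }S_{K_0}\le\tfrac14\big)\le\mathbb E\sum_ir_i1\{S_i\le\tfrac14\}=\mathbb E\sum_iJ_{M^\star}(\pi_i)1\{S_i\le\tfrac14\}\le\tfrac14.$$
Hence $S_{K_0}>1/4$ with probability at least $1/4$.

Run the procedure $N=\lceil4\ln(1/\delta)\rceil$ times independently, and form the uniform mixture of all $NK_0$ policies played. This mixture is a history-dependent policy with density at most $B$. With probability at least $1-\delta$, its return is at least $p=1/(4NK_0)$. Use it to generate demonstrations, and apply Theorem 1. ∎

### C.3 Proof of Proposition 3

Draw $u$ uniformly. In all four settings, neither the law of $s$ nor the law of the demonstrations depends on $u$. Let $S_u$ be the success set. We choose a reference set $S_0$ and a number $\rho$ such that every policy independent of $u$ lands in $S_u\triangle S_0$ with probability at most $\rho$.

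| Setting | $S_0$ | $\rho$ | Reason |
|---|---|---|---|
| 1 | $\emptyset$ | $2p+2^{-k}\le3p$ | For $s>2p$, success forces $\operatorname{sign}(a)=u$. |
| 2 | $\emptyset$ | $(5/8)^k$ | Independently for each $i$, with probability $3/4$ we have $\lvert s_i\rvert>1/16$, and then at most one value of $u_i$ can succeed. |
| 3 | $\{s\le0\}$ | $2^{-k}$ | Outside $S_0$, success forces $\operatorname{sign}(a)=u$. |
| 4 | $\{s\le0,\ a=0\}$ | $2^{-k}$ | Outside $S_0$, success forces $\operatorname{sign}(a)=u$. |

Couple the learner's run with a reference run in which rewards are given by $S_0$. The reference run is independent of $u$, so the two runs differ with probability at most $K\rho$.

Let $J_0^\star$ be the optimal return for $S_0$. The output of the reference run has mean return at most $J_0^\star+\rho$ in the true task. The learner's mean return is therefore at most $J_0^\star+(K+1)\rho$. Since $J_0^\star=0$ in Settings 1 and 2 and $J_0^\star=1/2$ in Settings 3 and 4, the bounds follow. ∎
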